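# Minimax rates for fixed and adaptive test lengths when latent covariates enter a partially linear model nonparametrically

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subtracting the error covariance of Bartlett factor scores corrects for latent covariates that act linearly. When they act through unknown functions, accuracy depends on how measurement effort is divided among respondents. We determine the best attainable rate for the coefficient of a partially linear model with $J$ latent and $d$ observed covariates. Each respondent, and each parallel form given to a respondent, costs one unit of a budget $B$. We assume a known normal measurement model, tail and moment conditions, and structural functions and a covariate density of known Hölder smoothness $s$. With $k=d+J$, the minimax error is $B^{-\alpha+o(1)}$, where $\alpha=\min\{1/2,\ s/(s+1),\ 4s/(4s+k+2\kappa)\}$. The penalty $\kappa$ is 2 for preassigned test lengths, 1 for lengths chosen adaptively during a single visit, and an explicit number in $[0,1]$ when respondents can be recalled. Equal test lengths never reach the exponent $1/2$. Root-$B$ normal inference is possible if $s>\max\{1,(k+2)/4\}$, and no design permits it if the inequality is reversed. With enough observed covariates, recall attains the same exponent as observing the latent variables exactly. The optimal adaptive designs give long tests only to respondents who may closely resemble one another.

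## 1. Introduction

A researcher who adjusts for motivation, ability, or prior attitude has to decide how many people to recruit and how long a test to give each of them. Error left in the scores leaves confounding in the estimate (Westfall & Yarkoni, 2016). Song and Hong (2026a) showed that when latent covariates enter linearly, a short test suffices: the correction of Croon (2002), inserted into double machine learning (Chernozhukov et al., 2018), gives root-$N$ inference. They left nonlinear latent effects open, and Song and Hong (2026b) examined how such effects distort existing methods. With normal errors and a fixed test, unknown functions of a latent variable can be learned only at logarithmic rates (Fan & Truong, 1993). Test length then becomes part of the statistical problem.

Two literatures bear on it. The first treats measurement precision as given. It includes corrections for errors that shrink with the sample size (Evdokimov & Zeleneev, 2026; Bonhomme et al., 2026), and minimax theory for error-free covariates, where the exponent $4s/(4s+k)$ is familiar (Robins et al., 2009; Shen et al., 2020). The second lets precision vary across units, as in adaptive testing (Lord, 1980), planned missingness (Graham et al., 2006), and multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). The closest minimax results concern the distribution of a scalar latent mean. Wang et al. (2022) showed that adaptive sampling helps for its median but not for its mean. *Replication Counts for Estimating a Distribution of Means* (2027) showed that unequal replication improves estimation of the whole distribution, with no further gain from adaptivity. Adjustment for confounding is different because information about unknown structural functions comes from comparing similar respondents. To our knowledge, its minimax rate under a measurement budget has not been determined.

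This article makes three contributions, all under the assumptions of Section 2.3. First, we apply Croon's subtraction to the covariance of a matching kernel and combine it with a screening rule that ends most tests early. Second, we prove that the resulting exponents cannot be improved, for every smoothness and dimension and for each of four classes of designs. The largest class allows every decision to depend on all data collected so far, including outcomes. Third, we locate the smoothness threshold for root-$B$ inference. It is $k/4$ for observed covariates, $1+k/4$ for preassigned tests, and $\max\{1,(k+2)/4\}$ for adaptive tests.

## 2. Background and definitions

### *2.1 Structural model*

Respondents are independent and identically distributed. Each has an outcome $Y$, a focal predictor $D$, observed covariates $Z\in\mathbb R^d$ with $d\ge0$, and latent covariates $\eta\in\mathbb R^J$ with $J\ge1$. We call $W=(\eta',Z')'\in\mathbb R^k$ the respondent's *position* and denote its unknown density by $f$. The model is

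$$D=h_D(W)+v,\qquad Y=\theta_0D+h_Y(W)+e,\qquad E(v\mid W)=0,\quad E(e\mid D,W)=0. \tag{1}$$

The functions $h_D$ and $h_Y$ are unknown and may contain interactions between latent and observed covariates. We write $R=Y-\theta_0D$.

### *2.2 Measurement model and Bartlett factor scores*

A respondent can complete any number of parallel *forms*. Form $j$ yields indicators $X^{(j)}=\tau+\Lambda\eta+\varepsilon^{(j)}$, where $\Lambda$ has full column rank and $\mathrm{Var}(\varepsilon^{(j)})=\Theta$ is positive definite. Its Bartlett (1937) score is

$$S^{(j)}=\Omega\Lambda'\Theta^{-1}(X^{(j)}-\tau)=\eta+U^{(j)},\qquad \mathrm{Var}(U^{(j)})=\Omega=(\Lambda'\Theta^{-1}\Lambda)^{-1}.$$

Linear transformations of $\eta$ do not change $\theta_0$, so we take $\Omega=I_J$. The mean score from $t^2$ forms then locates $\eta$ to within about $1/t$.

### *2.3 Assumptions*

Let $|\cdot|$ be the maximum norm. Let $\|g\|_{s,w}$ be the Hölder norm of order $s>0$ on the unit ball around $w$, so that $s=1$ means Lipschitz continuity. Fix a constant $L$.

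**A1. Known normal measurement model.** The parameters $\tau,\Lambda,\Theta$ are known. The errors $\varepsilon^{(j)}$ are $N(0,\Theta)$, independent of one another and of $(Y,D,W)$.

**A2. Smoothness and tails.** For all $w$, $\|f\|_{s,w}\le Le^{-|w|/L}$ and $\|h_D\|_{s,w}+\|h_Y\|_{s,w}\le L(1+|w|)^L$.

**A3. Moments.** $|\theta_0|\le L$, $E(e^8+v^8\mid W)\le L$, $\mathrm{Var}(v\mid W)\ge1/L$, and $\mathrm{Var}(e\mid D,W)\ge1/L$.

We write $\mathcal P$ for the class of such models. It allows normal covariates and polynomial structural functions. Under A1, the residual $X^{(j)}-\tau-\Lambda S^{(j)}$ is independent noise with a known law, so nothing is lost by keeping only the scores.

### *2.4 Terminology*

Recruiting a respondent costs one unit and reveals $(Y,D,Z)$. Each form costs one further unit, and the total may never exceed $B$. We compare four nested classes of designs.

- An *equal-length* design fixes the number of respondents and one common number of forms.
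- A *preassigned* design fixes a separate number of forms for each respondent before any data are seen.
- A *one-visit* design uses all data so far to decide whether to give another form or recruit the next respondent. It never returns to an earlier respondent.
- A *recall* design may also return to earlier respondents.

The last two classes may be randomized. The *oracle* observes $W$ at recruitment.

Throughout, $\ell=\log B$. The symbol $\lesssim$ hides constants that do not depend on $B$ or on the model in $\mathcal P$, and $\tilde O$ also hides powers of $\ell$. A quantity is *negligible* if it is $O(B^{-m})$ for every $m$.

## 3. Corrected pairwise estimation

### *3.1 Correcting the kernel*

If two respondents have the same position, then $E\{D_i(R_i-R_j)\}=0$. Pairwise difference estimators use this fact by weighting pairs with a kernel in $W_i-W_j$ (Honoré & Powell, 2005). We use a twicing kernel (Newey et al., 2004) and split it across resolutions, as in multilevel Monte Carlo.

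Fix an integer $q>s/2$. For $r=1,2,4,\dots$, let $z=\exp(-\|\zeta\|_2^2/r^2)$, the Fourier transform of $N(0,2r^{-2}I_k)$. Define kernels by their transforms:

$$G_r\leftrightarrow1-(1-z^2)^{2q},\qquad \psi_r\leftrightarrow z(1-z^2)^q,\qquad \chi_r\leftrightarrow z^{-1}(1-z^2)^q\{(1+z^2+z^4+z^6)^{2q}-1\}.$$

For $r=1$, use instead $\psi_1\leftrightarrow z$ and $\chi_1\leftrightarrow z^{-1}\{1-(1-z^2)^{2q}\}$. Halving $r$ replaces $z$ by $z^4$, so $\psi_r*\chi_r=G_r-G_{r/2}$ for $r\ge2$. For any power of two $T$,

$$\sum_{r\le T}\psi_r*\chi_r=G_T. \tag{2}$$

Both $\psi_r$ and $\chi_r$ are finite linear combinations of centered normal densities with covariances $2jr^{-2}I_k$, $j\ge1$. Subtract the score error covariance $r^{-2}\mathrm{blockdiag}(I_J,0)$ from each of these covariances, and call the results $\psi_r^c$ and $\chi_r^c$. Let $\hat W$ be $W$ with $\eta$ replaced by the mean of the first $r^2$ scores. Then

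$$E\{\psi_r^c(u-\hat W)\mid Y,D,W\}=\psi_r(u-W), \tag{3}$$

and the same holds for $\chi_r$. These are deconvolution kernels (Stefanski & Carroll, 1990), which here take the form of Croon's subtraction.

### *3.2 Estimation procedure*

Each level $r\le T$ uses its own sample of $N$ respondents and its own random region $A$. To draw $A$, partition $\mathbb R^k$ into cubes of side $1/\rho$, where $\rho\ge1$. Independently in each cube, place a subcube of relative volume $\pi\in(0,1]$ uniformly at random, wrapping around at the faces. Let $A$ be the union of the subcubes and $a=1_A/\pi$. Then $Ea(u)=1$ and $Ea(u)^2=1/\pi$. The values of $N,\rho,\pi$ depend on the level.

For $V=Y$ or $D$, define

$$U_r(V)=\frac1{N(N-1)}\sum_{i\ne j}D_i(V_i-V_j)\int a(u)\,\psi_r^c(u-\hat W_i)\,\chi_r^c(u-\hat W_j)\,du. \tag{4}$$

The estimator is

$$\hat\theta=\frac{\sum_{r\le T}U_r(Y)}{\sum_{r\le T}U_r(D)},\qquad\text{so that}\qquad \hat\theta-\theta_0=\frac{\sum_{r\le T}U_r(R)}{\sum_{r\le T}U_r(D)}. \tag{5}$$

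A pair contributes appreciably to (4) only if its members are close to each other and to $A$. Table 1 stops testing a respondent once this has become implausible. The rule is a form of successive elimination (Even-Dar et al., 2006), which Mason et al. (2019) used to find nearest neighbors from noisy distances.

**Table 1.** Screening procedure at level $r$

| Step | Computation |
|---|---|
| (1) Recruitment | Draw $A$, recruit $N$ respondents, and mark them active. |
| (2) Measurement | At stage $t$, bring each active respondent up to $t^2$ forms and compute the mean score $\bar S_i$. |
| (3) Region screen | Deactivate $i$ if $(\bar S_i,Z_i)$ is farther than $3\ell/t$ from $A$. |
| (4) Partner screen | Deactivate $i$ if no other active $j$ has $\lvert Z_i-Z_j\rvert\le4\ell/r$ and $\lvert\bar S_i-\bar S_j\rvert\le6\ell/t$. |
| (5) Estimation | Evaluate (4), summing only over pairs that are still active. |

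*Note.* Steps (2)–(4) are repeated for $t=1,2,4,\dots,r$. Without step (4), respondents can be processed one at a time, which gives a one-visit design.

### *3.3 Bias, variance, and cost*

**Proposition 1 (Bias and variance).** Under A1–A3, the unscreened statistics (4) satisfy $\sum_{r\le T}EU_r(R)=O(T^{-2s})$ and

$$\mathrm{Var}\,U_r(R)\lesssim\frac{r^{-2s}}{N\pi}+\frac{r^k}{N^2\pi}+\frac{r^{-4s}}{\rho^k}1\{\pi<1\}. \tag{6}$$

The variance of $U_r(D)$ obeys the same bound multiplied by $r^{2s}$. For large $T$, $\sum_{r\le T}EU_r(D)$ is bounded away from zero (Section S1.1).

**Proposition 2 (Cost of screening).** Suppose that A1–A3 hold, $k\ge2$, and $N,r,1/\pi$ are bounded by a power of $B$. Except with negligible probability, screening changes (4) by at most a negligible multiple of the average of $|D_i(V_i-V_j)|$. Its expected cost is

$$\tilde O\big(N+N\rho^2\,1\{\pi<1\}+N\pi\mu\big), \tag{7}$$

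where $\mu=r^2$ without step (4), and $\mu=\max_{1\le t\le r}t^2\min\{1,Nr^{-d}t^{-J}\}$ with it (Section S1.2).

## 4. Results

### *4.1 Minimax rates*

Let $J_+=\max\{J,2\}$ and

$$\kappa_*=\min\Big\{1,\ \max\Big\{0,\ \frac{4s+2J_+-k}{2J_+-2}\Big\}\Big\}. \tag{8}$$

Thus $\kappa_*<1$ exactly when $k>4s+2$, and $\kappa_*=0$ exactly when $k\ge4s+2J_+$.

**Table 2.** Minimax exponents

| Design | $b$ | $\alpha=2s/b$ |
|---|---|---|
| Equal-length | $\max\{4s,\ 2s+k/2\}+2$ | $\min\{\frac{s}{2s+1},\frac{4s}{4s+k+4}\}$ |
| Preassigned | $\max\{4s,\ 2s+k/2+2\}$ | $\min\{\frac12,\frac{4s}{4s+k+4}\}$ |
| One-visit | $\max\{4s,\ 2s+2,\ 2s+k/2+1\}$ | $\min\{\frac12,\frac s{s+1},\frac{4s}{4s+k+2}\}$ |
| Recall | $\max\{4s,\ 2s+2,\ 2s+k/2+\kappa_*\}$ | $\min\{\frac12,\frac s{s+1},\frac{4s}{4s+k+2\kappa_*}\}$ |
| Oracle | $\max\{4s,\ 2s+k/2\}$ | $\min\{\frac12,\frac{4s}{4s+k}\}$ |

*Note.* An error of $T^{-2s}$ requires a budget of $T^{b+o(1)}$. The oracle exponent is the classical benchmark.

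**Theorem 1 (Attainability).** Fix $s>0$, $d\ge0$, $J\ge1$, and $L$. For each row of Table 2, there are a constant $C$ and designs in that class, depending on $s$, for which the estimator (5) satisfies

$$\sup_{P\in\mathcal P}P\{|\hat\theta-\theta_0|>B^{-\alpha}(\log B)^C\}\to0\qquad(B\to\infty).$$

**Theorem 2 (Optimality).** Let $L$ be sufficiently large, depending on $s$ and $k$. For each row of Table 2, every $\epsilon>0$, and every sequence of designs in that class and estimators $\tilde\theta$,

$$\liminf_{B\to\infty}\ \sup_{P\in\mathcal P}P\{|\tilde\theta-\theta_0|>B^{-\alpha-\epsilon}\}\ge\tfrac12.$$

The proofs are in Sections S1.3 and S2. The exponents can be understood by counting. Confounding of size $T^{-2s}$ can hide in oscillations of wavelength about $1/T$, which become visible only after about $T^2$ forms. If the shape of the oscillation is unknown, detecting it takes about $T^{4s}$ well-measured pairs whose members lie within $1/T$ of each other.

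A preassigned design can give long tests to $B/T^2$ people and therefore obtains $B^2/T^{k+4}$ such pairs. A one-visit design can concentrate its long tests in a small region and obtains $B^2/T^{k+2}$. When close pairs are rare, recall also avoids spending long tests on people who have no partner.

### *4.2 Interval estimation*

**Theorem 3 (Asymptotic normality).** Suppose that $s>\max\{1,(k+2)/4\}$. There are a one-visit design and a standard error $\widehat{\mathrm{SE}}=O_p(B^{-1/2})$ such that $(\hat\theta-\theta_0)/\widehat{\mathrm{SE}}\to_dN(0,1)$, uniformly over $\mathcal P$ (Section S1.4).

This design recruits a number of respondents proportional to $B$, so its average test length stays bounded. If $s<\max\{1,(k+2)/4\}$, Theorem 2 gives $\alpha<1/2$ even with recall. The threshold is therefore sharp, apart from the case of equality.

### *4.3 Comparison of designs*

Whenever preassigned designs have $\alpha<1/2$, one-visit designs have a strictly larger exponent. Recall gives a further strict gain exactly when $k>4s+2$. If $k\ge4s+2J_+$, which for $J\ge2$ means $d\ge4s+J$, recall attains the oracle exponent. In that case the observed covariates and a few forms rule out almost all candidate partners. Table 3 gives examples.

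**Table 3.** Values of $\alpha$ computed from Table 2

| $J$ | $d$ | $s$ | Equal-length | Preassigned | One-visit | Recall | Oracle |
|---|---|---|---|---|---|---|---|
| 1 | 0 | 1 | 1/3 | 4/9 | 1/2 | 1/2 | 1/2 |
| 2 | 0 | 1 | 1/3 | 2/5 | 1/2 | 1/2 | 1/2 |
| 3 | 2 | 1 | 4/13 | 4/13 | 4/11 | 4/11 | 4/9 |
| 3 | 5 | 1 | 1/4 | 1/4 | 2/7 | 4/13 | 1/3 |
| 3 | 20 | 2 | 8/35 | 8/35 | 8/33 | 8/31 | 8/31 |

## 5. Discussion

Scoring individuals and adjusting for their traits call for different designs. Under A1, testing everyone to a common standard error produces equal lengths, and no analysis of those data attains the parametric exponent. The optimal adaptive designs accept a poor score for most respondents and measure selected clusters of similar people very precisely. Some long tests are unavoidable: the construction in Section S2 also shows that a fixed upper limit on test length excludes every polynomial rate.

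The results have four limitations. They determine exponents, and outside Theorem 3 they leave logarithmic and other subpolynomial factors open. The designs need a known normal measurement model and a growing supply of parallel forms, which is more plausible for repeated ratings or assays than for a short questionnaire. The smoothness $s$ must be known, and the density must be as smooth as the structural functions; we do not treat arbitrary machine learners. Finally, we report no simulations, and the screening thresholds were chosen for the proofs. The lower bounds carry over to any larger model class.

## 6. Conclusion

Under A1–A3, the price of adjusting nonparametrically for latent covariates depends on how tests are assigned. Relative to observed covariates, preassigned tests add four to the dimension in the exponent $4s/(4s+k)$, one-visit adaptive tests add two, and tests with recall add between zero and two. All are subject to the ceiling $\min\{1/2,s/(s+1)\}$. A pairwise estimator with Croon-corrected kernels attains each of these exponents.

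## Supporting Information

### S1. Upper bounds

***S1.1 Bias and variance (Proposition 1)***

For $r\ge2$, the transforms of $\psi_r$ and $\chi_r$ vanish to order $2q$ at the origin, so their moments of order below $2q$ are zero. Let $g$ be any of $f$, $fh_D$, $fh_Y$, $fh_Dh_Y$. By A2, $\|g\|_{s,w}\lesssim e^{-c|w|}$ for some $c>0$. Taylor's formula and the normal tails of the kernels give

$$|\psi_r*g(u)|+|\chi_r*g(u)|\lesssim r^{-s}e^{-c|u|}. \tag{S1}$$

This is immediate for $r=1$. The same bound holds for the signed measure $\lambda_r\leftrightarrow(1-z^2)^q$.

*Means.* Since $E(DR\mid W)=h_Dh_Y$, equations (2) and (3) give

$$\sum_{r\le T}EU_r(R)=\langle fh_Dh_Y,G_T*f\rangle-\langle fh_D,G_T*(fh_Y)\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product. Substitute $G_T*g=g-\lambda_T*\lambda_T*g$. The leading terms cancel. Each remaining term has the form $\langle\lambda_T*g,\lambda_T*g'\rangle$, which is $O(T^{-2s})$ by (S1). Similarly,

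$$\sum_{r\le T}EU_r(D)=\int f(w)^2\,\mathrm{Var}(v\mid W=w)\,dw+O(T^{-s}).$$

By A2, half the mass of $f$ lies in a fixed ball. Together with A3, this bounds the integral away from zero.

*Variances.* The statistic $U_r(R)$ is a difference of two averages over $i\neq j$ of $\int aF_iH_j$. Here

$$F_i(u)=P_i\,\psi_r^c(u-\hat W_i),\qquad H_j(u)=Q_j\,\chi_r^c(u-\hat W_j),$$

and $(P,Q)$ is $(DR,1)$ or $(D,R)$. By (3), both $EF(u)$ and $EH(u)$ satisfy (S1). Given $A$, Hoeffding's decomposition bounds the variance of each average by a constant times

$$N^{-1}\Big\{E\Big(\int aF_1\,EH\Big)^2+E\Big(\int aH_2\,EF\Big)^2\Big\}+N^{-2}E\Big(\int aF_1H_2\Big)^2.$$

The corrected kernels have bounded $L_1$ norms and suprema $O(r^k)$. By the Cauchy–Schwarz inequality,

$$\Big(\int aF_1\,EH\Big)^2\lesssim r^{-2s}P_1^2\int a^2|\psi_r^c(u-\hat W_1)|\,du.$$

Its expectation, also over $A$, is $O(r^{-2s}/\pi)$. The second term is symmetric. For the third,

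$$\Big(\int aF_1H_2\Big)^2\lesssim r^kP_1^2Q_2^2\int a^2|\psi_r^c(u-\hat W_1)|\,|\chi_r^c(u-\hat W_2)|\,du.$$

Its expectation is $O(r^k/\pi)$, because $f(w)E(Q^2\mid W=w)$ is bounded.

The conditional mean given $A$ is $\int a\,EF\,EH$, and $|EF\,EH|\lesssim r^{-2s}e^{-c|u|}$. The cubes contribute independently, and $a$ integrates to $\rho^{-k}$ over each cube. The variance of the conditional mean is therefore $O(r^{-4s}\rho^{-k})$, and it is zero if $\pi=1$. This proves (6).

For $U_r(D)$, take $(P,Q)=(D^2,1)$ or $(D,D)$. The only change is that, for $P=D^2$, the bound on $EF$ lacks the factor $r^{-s}$. ∎

***S1.2 Screening (Proposition 2)***

Give every respondent an infinite sequence of potential forms. Let $\mathcal E$ be the event that every mean of the first $t^2$ scores, for $t=1,2,4,\dots,r$, lies within $\ell/t$ of the corresponding $\eta$. Its complement has negligible probability.

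Call a pair *relevant* if some $u\in A$ lies within $2\ell/r$ of both positions. On $\mathcal E$, both members of a relevant pair pass steps (3) and (4) at every stage. For any other pair and every $u\in A$, one of $\hat W_i,\hat W_j$ is at least $\ell/r$ from $u$. The integral in (4) is then $O(\pi^{-1}r^ke^{-c\ell^2})$, which is negligible.

On $\mathcal E$, a respondent who survives stage $t$ has $W_i$ within $4\ell/t$ of $A$. Given $W_i$, this has probability

$$\tilde O\big(\pi+\min\{1,(\rho/t)^k\}1\{\pi<1\}\big).$$

With step (4), there must also be another recruit with $|Z_i-Z_j|\le4\ell/r$ and $|\eta_i-\eta_j|\le8\ell/t$. Given $W_i$, that event is independent of $A$. Because $f$ is bounded, it has probability $\tilde O(\min\{1,Nr^{-d}t^{-J}\})$.

Each survivor costs $3t^2$ at the next stage. Since $k\ge2$, we have $t^2\min\{1,(\rho/t)^k\}\le\rho^2$. Summing over respondents and stages gives (7). ∎

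***S1.3 Allocation of the budget (Theorem 1)***

We choose each level so that (6) is $O(T^{-4s})$ and its expected cost is $\tilde O(T^b)$. Sample sizes are rounded up. Put

$$N_0=\max\{T^{4s}r^{-2s},\ T^{2s}r^{k/2}\}.$$

*Nonadaptive designs.* Take $N=N_0$ and $\pi=1$, without screening. The oracle uses the uncorrected kernels and pays $N_0$. The preassigned design pays $O(N_0r^2)$. The equal-length design gives everyone $T^2$ forms and pays $O(N_0T^2)$. Each cost is $O(T^b)$ for the corresponding row of Table 2.

*Adaptive designs.* If $k=1$, append an independent normal variable to $Z$, which does not change $b$. We may therefore assume $k\ge2$. Take

$$\rho=(T/r)^{4s/k},\qquad N=\max\{T^b\rho^{-2},N_0\},\qquad \pi=\max\Big\{\frac{T^{4s}r^{-2s}}N,\ \frac{T^{4s}r^k}{N^2}\Big\}\le1. \tag{S2}$$

Each term of (6) is at most $T^{-4s}$. If $\pi<1$, then $N>N_0$, so $N\rho^2=T^b$. Since $\mu\le r^2$, the cost (7) is

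$$\tilde O\big(T^b+N_0+T^{4s}r^{2-2s}+T^{4s}r^k\mu/N\big). \tag{S3}$$

The second and third terms are at most $T^b$, because $b\ge\max\{4s,\ 2s+2,\ 2s+k/2\}$. It remains to bound the last term.

*One-visit designs.* Here $\mu=r^2$. Put $y_0=(2b-4s)/(k+4)$. We use only the inequalities

$$b\ge2s+k/2+1,\qquad y_0\ge4s/(4s+k). \tag{S4}$$

The second holds because $2b-4s\ge4\max\{s,1\}$. Write $r=T^y$. If $y\le y_0$, the bound $N\ge T^{2s}r^{k/2}$ shows that the last term of (S3) has exponent at most $2s+y(k+4)/2\le b$.

If $y_0<y\le1$, the bound $N\ge T^b\rho^{-2}$ gives exponent at most

$$4s+y(k+2)+8s(1-y)/k-b.$$

This expression is linear in $y$. At $y=1$ it is at most $b$ by the first inequality in (S4). At $y=y_0$ it equals $b-2y_0+8s(1-y_0)/k$, which is at most $b$ by the second.

*Recall designs.* If $\kappa_*=1$, use the one-visit design. Otherwise $k>4s+2$, so $8s\le k^2$ and $r^k\rho^2\le T^k$. Writing $t=T^x$, the last term of (S3) is at most

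$$\max_{0\le x\le1}\ \min\{T^{4s+k+2x-b},\ T^{4s+J+(2-J)x}\}.$$

For $x\le\kappa_*$, the first entry is at most $T^b$. Now let $x>\kappa_*$, and let $\tilde\kappa\le\kappa_*$ be the fraction in (8). If $J\ge2$, the second exponent is nonincreasing in $x$ and equals $2s+k/2+\tilde\kappa$ at $x=\tilde\kappa$. If $J=1$, it is at most $4s+2=2s+k/2+\tilde\kappa$. In both cases it is at most $b$.

*Completion.* Let $T$ be the largest power of two with $T^b\le B/\ell^{C_1}$. For large $C_1$, the expected cost of all levels together is $o(B)$. Stop and report zero if the budget runs out; by Markov's inequality, this has probability $o(1)$.

By Propositions 1 and 2, the numerator of $\hat\theta-\theta_0$ in (5) is $O_p(T^{-2s}\sqrt{\log T})$. Before screening, the denominator has variance $O(T^{-2s})$ and mean bounded away from zero. All bounds are uniform over $\mathcal P$. ∎

***S1.4 Asymptotic normality (Theorem 3)***

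Again assume $k\ge2$. Let $T$ be the largest power of two with $T^{4s}\le B^{1+\epsilon}$, and put $r_0=B^{1/(2k+4+4s)}$.

*Fine levels.* The strict inequality on $s$ allows us to choose $b<4s$ satisfying (S4). Use (S2) with this $b$, without step (4), for $r>r_0$. By (S3), these levels cost $\tilde O(T^b+T^{4s}r_0^{2-2s})$, which is $o(B)$ for small $\epsilon$. Their total variance and the overall squared bias are both $o(1/B)$.

*Coarse levels.* For $r\le r_0$, take $\pi=1$, omit screening, and recruit $N_r=\lfloor c_0Br^{-1-s}\rfloor$ respondents. Since $s>1$, these levels cost at most $B/2$ when $c_0$ is small. The degenerate parts of their U-statistics have total variance $O(\sum r^k/N_r^2)=o(1/B)$.

The linear part at level $r$ has variance $O(r^{1-s}/B)$, which is summable over levels. For each fixed $r$, it is an average of independent variables with bounded fourth moments. Lyapunov's theorem for finitely many levels, together with the summable bound on the rest, gives asymptotic normality provided the total variance is at least $c/B$.

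To check this, consider level 1. Its linear part contains $e_i\{D_i\gamma_1(\hat W_i)-\gamma_2(\hat W_i)\}$ for two functions $\gamma_1,\gamma_2$, where $E\gamma_1(\hat W)=\langle G_1*f,f\rangle$. This mean is bounded below because the transform of $G_1$ is at least $z^2$. By A3, the variance per respondent is at least $L^{-2}\{E\gamma_1(\hat W)\}^2$.

*Standard error.* Let $\hat K_{ij}$ be the summand in (4) with $V=Y-\hat\theta D$. At each level $r\le r_0$, let $\hat\sigma_r^2$ be the sample variance of $(N_r-1)^{-1}\sum_{j\ne i}(\hat K_{ij}+\hat K_{ji})$. Set

$$\widehat{\mathrm{SE}}^2=\Big\{\sum_{r\le T}U_r(D)\Big\}^{-2}\sum_{r\le r_0}\hat\sigma_r^2/N_r.$$

With $\theta_0$ in place of $\hat\theta$, each fixed level is estimated consistently. Section S1.1 also gives $E\hat\sigma_r^2\lesssim r^{-2s}+r^k/N_r$, which controls the remaining levels by Markov's inequality. Substituting $\hat\theta$ changes the square root of the last sum by

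$$O_p(B^{-1/2})\Big\{\sum_{r\le r_0}(1+r^k/N_r)/N_r\Big\}^{1/2}=o_p(B^{-1/2}).$$

The argument applies along every sequence of models in $\mathcal P$, which gives uniformity. ∎

### S2. Lower bounds

***S2.1 Confounding that short tests cannot detect***

In every model below, $W\sim N(0,I_k)$ and $D,Y\in\{-1,1\}$. Under $P_0$, the variables $D$ and $Y$ are independent fair signs, independent of $W$, so $\theta_0=0$.

Fix $b>0$ and $\epsilon>0$, and put

$$T=B^{1/b},\qquad M=T^{1+\epsilon},\qquad \delta=T^{-s(1+2\epsilon)}.$$

Let $\varphi$ be a smooth function that equals 1 on $[-1/2,1/2]^k$ and is supported in $(-1,1)^k$. Let $\xi_c$, $c\in\mathbb Z^k$, be independent and uniform on $\{0,2\pi/3,4\pi/3\}$, where $\pi$ now has its usual meaning. Define

$$\omega_\xi(w)=Mw_1+\sum_c\xi_c\,\varphi(Tw-c),\qquad h_D=h_Y=\sqrt2\,\delta\cos\omega_\xi,\qquad \theta_0=-\delta^2.$$

The coordinate $w_1$ is latent. Let $P_\xi$ give $(D,Y)$ the conditional probabilities

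$$\tfrac14(1+Dh_D)\{1+Y(\theta_0D+h_Y)\}=\tfrac14(1+g_\xi),$$

where

$$g_\xi=\sqrt2\,\delta\{D+(1-\delta^2)Y\}\cos\omega_\xi(W)+\delta^2DY\cos2\omega_\xi(W).$$

The Hölder norms of $h_D$ and $h_Y$ are $O(\delta M^s)=o(1)$. Thus $P_\xi\in\mathcal P$ for large $B$, and $|g_\xi|\lesssim\delta$. Let $\bar P$ be the law of the whole experiment with $\xi$ drawn once at random.

The construction has two properties.

(i) Let $c(w)$ be a lattice point nearest to $Tw$. Then $\varphi(Tw-c(w))=1$, so averaging over $\xi_{c(w)}$ alone makes $g_\xi$ vanish at $w$.

(ii) Let the *short record* of respondent $i$ consist of $(Y_i,D_i,Z_i)$ and the first $p_0=\lfloor T^2\rfloor$ scores. Under $P_0$, the posterior $\nu_i$ of $\eta_i$ given this record is normal with covariance $(1+p_0)^{-1}I_J$. The average $\bar g_{\xi,i}=\int g_\xi\,d\nu_i$ is negligible, uniformly in $\xi$ and the record.

To see (ii), note that the density of $\nu_i$ and the random phase both vary on the scale $1/T$. Integrating by parts $m$ times against $e^{\pm\mathrm iMw_1}$ and $e^{\pm2\mathrm iMw_1}$ gives the bound $O\{(T/M)^m\}$ for every $m$.

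***S2.2 An information bound for adaptive designs***

Fix a design. It recruits at most $B$ people, whom we number in order of recruitment. Give the analyst, at the outset, all $B$ short records and all auxiliary random numbers. When the design first requests form $p_0+1$ from a respondent, *reveal* that respondent's $\eta$. Later forms can be simulated from the revealed value, so the enlarged experiment determines the original data. The design itself is unchanged.

At most $n_0=B/T^2$ respondents are revealed. For the oracle, every recruit is revealed and $n_0=B$. Let $\mathcal F_t$ be the information after $t$ revelations. The index $i_t$ of the next revealed respondent is $\mathcal F_{t-1}$-measurable. Under $P_\xi$, the likelihood ratio of $\mathcal F_t$ relative to $P_0$ is

$$\prod_{i\ \text{revealed}}(1+g_{\xi,i})\prod_{i\ \text{not revealed}}(1+\bar g_{\xi,i}), \tag{S5}$$

where $g_{\xi,i}$ is $g_\xi$ evaluated at respondent $i$.

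The next lemma bounds the Kullback–Leibler divergence in the enlarged experiment. Controlling an adaptive test through what has been learned about each coordinate of a mixture follows Acharya et al. (2022).

**Lemma S1.** Suppose that under $\bar P$, except with negligible probability, no cube of side $2/T$ contains more than $\bar N$ revealed respondents. Let $\Pi$ be the expected number of pairs of revealed respondents within distance $2/T$. Then

$$\mathrm{KL}(\bar P\,\|\,P_0)\lesssim\min\{\delta^2n_0,\ \delta^4\bar Nn_0,\ \delta^4\bar N\Pi\}+o(1).$$

*Proof.* We omit negligible errors, of which only polynomially many are summed. By (ii), the short records contribute nothing to the divergence. Given $\xi$ and $\mathcal F_{t-1}$, the next revealed value has density $(1+g_\xi)/(1+\bar g_{\xi,i_t})\in[1/2,2]$ relative to $\nu_{i_t}$. The chain rule and the chi-square bound give

$$\mathrm{KL}(\bar P\,\|\,P_0)\lesssim\sum_t\bar E\int\{\bar E(g_\xi\mid\mathcal F_{t-1})\}^2\,d\nu_{i_t}.$$

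In the inner expectation, the argument of $g_\xi$ is held fixed. Define

$$Q_t(c)=\sum_x\{\bar P(\xi_c=x\mid\mathcal F_t,\xi_{-c})-\tfrac13\}^2.$$

By (i) and Jensen's inequality, the integrand at position $w$ is at most a constant times $\delta^2\bar E\{Q_{t-1}(c(w))\mid\mathcal F_{t-1}\}$. The lower bound $1/2$ on the conditional density then gives

$$\mathrm{KL}(\bar P\,\|\,P_0)\lesssim\delta^2\,\bar E\sum_tQ_{t-1}(c(W_{i_t})). \tag{S6}$$

Since $Q_t\le1$, the first bound follows.

Let $N_t(c)$ count the first $t$ revealed respondents who lie in the support of $\varphi(T\cdot-c)$, and let $N(c)$ be the final count. Changing $\xi_c$ changes the logarithm of (S5) by $O(\delta N_t(c))$. Hence

$$Q_t(c)\lesssim\delta^2N_t(c)^2\le\delta^2\bar NN_t(c).$$

The sum $\sum_tN_{t-1}(c(W_{i_t}))$ is at most the number of pairs counted by $\Pi$. This proves the third bound.

For the second bound, we may assume that all $|W_i|\le\ell$, so only polynomially many $c$ occur. The sum in (S6) is at most $\bar N\sum_c\max_tQ_t(c)$. The conditional probabilities defining $Q_t(c)$ are martingales in $t$. By the inequalities of Doob and Pinsker,

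$$\bar E\max_tQ_t(c)\lesssim I(\xi_c;\mathcal F_{\rm final}\mid\xi_{-c})\le E\,\mathrm{KL}(P_\xi\,\|\,P_{\xi'}).$$

Here $I$ is mutual information, and $\xi'$ is $\xi$ with coordinate $c$ redrawn. The difference $g_\xi-g_{\xi'}$ is $O(\delta)$ and vanishes outside the support of $\varphi(T\cdot-c)$. A second use of the chain rule therefore bounds the last divergence by a constant times $\delta^2\bar EN(c)$. Finally, $\sum_cN(c)\le2^kn_0$. ∎

***S2.3 Close pairs under recall***

We use the following occupancy bound. Fix a set of $m\le B$ respondents and box side lengths that are at least a negative power of $B$. Except with negligible probability, every axis-parallel box with those sides contains $\tilde O(1+m\cdot\text{volume})$ of their positions. This follows from Chernoff's inequality and a union bound over a grid in $\{|w|\le\ell\}$, since the normal density is bounded.

**Lemma S2.** For every recall design and every $x\in[0,1]$,

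$$\Pi=\tilde O\big(T^{b-J+(J-2)x}+T^{2b-k-2x}\big).$$

*Proof.* Call a respondent *promoted* if the design requests more than $p_1=\lfloor T^{2x}\rfloor$ forms from that respondent. At most $B/T^{2x}$ respondents are promoted, and every revealed respondent is among them.

Let $\mathcal G_i$ be generated by $\xi$, the design's random numbers, the complete potential data and positions of all other respondents, and $(Y_i,D_i,Z_i)$ with the first $p_1$ scores of $i$. Until $i$ is promoted, the design uses nothing outside $\mathcal G_i$. Promotion of $i$ is therefore $\mathcal G_i$-measurable.

Given $\mathcal G_i$, the density of $\eta_i$ is at most twice a normal density with covariance $(1+p_1)^{-1}I_J$. Call its center $m_i$. Another respondent $j$ can lie within $2/T$ of $W_i$ only if $|Z_j-Z_i|\le2/T$. The conditional probability that $j$ does so is $O(T^{(x-1)J})$, and it is negligible unless $|\eta_j-m_i|\le\ell T^{-x}$.

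By the occupancy bound, $\tilde O(1+BT^{-d-Jx})$ respondents meet both conditions. Summing over promoted respondents gives

$$\Pi=\tilde O\{BT^{-2x}\,T^{(x-1)J}(1+BT^{-d-Jx})\},$$

which is the stated bound. ∎

***S2.4 Proof of Theorem 2***

If $\mathrm{KL}(\bar P\,\|\,P_0)\to0$, Le Cam's two-point argument shows that every estimator has error at least $\delta^2/2$, with probability at least $1/2-o(1)$, under some model in $\mathcal P$. Since $\delta^2=B^{-(2s/b)(1+2\epsilon)}$ and $\epsilon$ is arbitrary, this gives the exponent $2s/b$.

We treat each term in the maxima of Table 2 separately. Because $\delta^4T^{4s}$ decreases polynomially, it suffices by Lemma S1 to show that $\bar Nn_0$ or $\bar N\Pi$ is $\tilde O(T^{4s})$.

*All designs, $b=4s$.* Compare $P_0$ with the binary model having $h_D=h_Y=0$ and $\theta_0=B^{-1/2-\epsilon}$. Even with all positions observed, the divergence is $O(B\theta_0^2)=o(1)$.

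*All designs with latent $\eta$, $b=2s+2$.* Here $\delta^2n_0\to0$, so the first bound of Lemma S1 applies.

*Oracle, $b=2s+k/2$, and preassigned, $b=2s+k/2+2$.* The revealed respondents belong to a fixed set of size at most $n_0$, and $n_0^2T^{-k}=T^{4s}$. We may take $\bar N=\tilde O(1+n_0T^{-k})$, and $\Pi\lesssim T^{4s}$. Use $\bar Nn_0$ if $n_0\ge T^k$, and $\bar N\Pi$ otherwise.

*Equal-length, $b=4s+2$.* If the common length is at most $p_0$, nobody is revealed and the divergence is negligible. Otherwise there are at most $T^{4s}$ respondents, and the parametric argument applies with that sample size. The term $2s+k/2+2$ follows from the preassigned case.

*One-visit, $b=2s+k/2+1$.* Under each $P_\xi$, whether $i$ is revealed and where $i$ lies are independent of $W_j$ for every $j>i$. Hence $\Pi\lesssim n_0BT^{-k}=T^{4s}$. We may take $\bar N=\tilde O(1+BT^{-k})$. Use $\bar Nn_0$ if $B\ge T^k$, and $\bar N\Pi$ otherwise.

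*Recall, $b=2s+k/2+\kappa_*$.* There are three cases.

1. If $\kappa_*=0$, the oracle bound applies.
2. If $\kappa_*=1$, or if $J=1$ and $\kappa_*>0$, then $b=\min\{2s+k/2+1,\ 4s+2\}$. In this case $\bar Nn_0=\tilde O(T^{b-2}+T^{2b-k-2})=\tilde O(T^{4s})$.
3. If $J\ge2$ and $0<\kappa_*<1$, then $k>4s+2$. Thus $b<k$ and $\bar N=\tilde O(1)$. Apply Lemma S2 with $x=\kappa_*$. By (8), $(J-1)\kappa_*=2s+J-k/2$, so both exponents in that lemma equal $4s$. Hence $\bar N\Pi=\tilde O(T^{4s})$.

This covers every row of Table 2. ∎
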